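# Discovery of rare and common segment variants under arbitrary low-rank artifacts

Claude

*Autonomous unpublished manuscript*

## Summary

Copy number data carry wave, batch and probe effects, which are removed by principal components in practice and omitted from the theory of multisample scans. We determine which segment variants can be discovered in $N$ aligned sequences shifted by an unknown matrix of rank $d$, with no condition on its singular values or singular vectors. The noise is Gaussian with known variances, the variant magnitudes are independent and sub-Gaussian, and the artifact is independent of both. If $m$ false intervals are tolerated, no variant can be reliably discovered when $m<d$. For fixed $m\geqslant d\geqslant1$ and variants whose carriers share one magnitude, the detection boundary for rare variants is the classical one multiplied by exactly $(m+1)/(m+1-d)$, and the critical exponent for common variants is halved. These boundaries hold for long sequences when the segment lengths, the magnitudes and the logarithm of the sequence length are subpolynomial in $N$. They follow from finite-sample upper and lower bounds that apply to every sub-Gaussian distribution of magnitudes. One procedure, using polynomially many arithmetic operations, attains the boundaries without knowing the carrier proportions and without estimating the artifact.

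*Some key words:* Detection boundary; DNA copy number variant; Information pooling; Latent factor; Overselection; Stein's identity.

## 1. Introduction

A copy number variant that is too short to be seen in one genome may be found by pooling many. Zhang et al. (2010) and Siegmund et al. (2011) developed scans for this purpose. Jeng et al. (2013) asked for a single method that would catalog rare and common variants together, and related its power to the boundaries for sparse mixtures of Ingster (1997), Donoho & Jin (2004) and Cai et al. (2011). Chan & Walther (2015) extended the theory to all scales and to exponentially long sequences, and Pilliat et al. (2023) obtained optimal rates for multiple change-points. In these results, the data away from the variants contain only noise about a constant baseline.

Real data also contain systematic effects shared across samples. Jeng et al. (2013) regressed out one principal component before scanning, and warned that short selected intervals might still be artifacts. Exome analyses remove many components (Fromer et al., 2012). Such normalization can fail in two ways. It can remove common variants (Jiang et al., 2018). It can also leave artifacts in place, since principal components miss a factor below the spectral threshold (Benaych-Georges & Nadakuditi, 2012), even if that factor resembles a variant at the probes it affects.

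Existing theory does not say what can be discovered in this situation. Boundaries under dependence concern specified covariance structures (Hall & Jin, 2010; Kotekal & Gao, 2021). Confounder adjustment concerns the effect of an observed covariate, and its guarantees typically require strong factors (Wang et al., 2017). Armstrong et al. (2022) dispense with factor strength for a single regression coefficient. In variant discovery there is no observed covariate, because the carriers are unknown and differ between variants. Robust principal component analysis requires incoherence of the low-rank part (Candès et al., 2011; Xu et al., 2012) and does not address signals at the detection boundary.

We let the artifact be any matrix of rank at most $d$, and retain Gaussian noise of known variance and independent variant magnitudes. Such an artifact can imitate $d$ variants exactly, so some false selections must be allowed. We show that, when $m\geqslant d$ of them are allowed, the worst artifact has two effects: it hides the mean magnitude of a variant, and it removes the fraction $d/(m+1)$ of its squared magnitude. Theorem 2 shows that no method avoids these losses. Theorems 1 and 3 show that one procedure suffers no others, apart from a factor in the required information that is polynomial in the rank, the segment length, the scale of the magnitudes and the logarithm of the data size.

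When that factor is subpolynomial in the sample size, the bounds give the exact boundaries in Theorem 4. For example, let a rare variant of constant magnitude have strength $r$, and let $\rho<r$ be its classical boundary. For fixed $d$, the number of false selections that must be tolerated to discover it is
$$
\lfloor dr/(r-\rho)\rfloor,
$$
provided that the ratio is not an integer. This number does not grow with the length of the genome.

The procedure tries to explain each interval by a combination of other probes. Related ideas are control genes (Gagnon-Bartsch & Speed, 2012), within-sample reference bins (Straver et al., 2014) and outlier detection by $\ell_1$ self-representation (Soltanolkotabi & Candès, 2012). The control probes are noisy, so the search is nonconvex, as in errors-in-variables regression (Loh & Wainwright, 2012). We use the identity of Stein (1981) to turn every failed explanation into a hyperplane that separates it from an exact one, which makes the search tractable.

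## 2. Statistical model and method

### 2·1. *Multisample model with a low-rank artifact*

For sample $i\in\{1,\ldots,N\}$ and probe $t\in\{1,\ldots,T\}$ we observe
$$
X_{it}=M_{it}+S_{it}+Z_{it},\qquad S_{it}=\sum_{k=1}^qA_{ik}1_{\{t\in I_k\}}.\tag{1}
$$
The variants $I_1,\ldots,I_q$ are disjoint intervals of length at most $L$, and their number is unrestricted. We take $N\geqslant3$ and $T\geqslant L+2$. The variables $Z_{it}\sim N(0,1)$ and $A_{ik}\sim G_k$ are all independent. The distributions $G_k$ are unknown and satisfy, for a known $B\geqslant1$,
$$
\mathrm{pr}(|A_{ik}|>Bx)\leqslant2e^{-x^2/2}\qquad(x>0).\tag{2}
$$
The model of Jeng et al. (2013) has $M=0$ and $G_k=(1-\pi_k)\delta_0+\pi_kN(\mu_k,\tau_k^2)$, for which (2) holds if $B\geqslant|\mu_k|+\tau_k$.

The artifact $M$ is an unknown fixed matrix, restricted only through its rank. A random artifact independent of $(A,Z)$ is covered by conditioning. Sample baselines and probe effects each have rank one, and probe effects specific to $d$ unlabelled batches have rank at most $d$. Known sample-specific noise variances reduce to (1) by rescaling rows, which preserves the rank.

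A catalog is a collection of disjoint intervals of length at most $L$. Following Jeng et al. (2013), we call a selected interval an *overselection* if it meets no variant, and a variant *discovered* if it meets a selected interval. We seek to discover variants while making at most $m$ overselections with high probability, which is a generalized familywise error criterion (Lehmann & Romano, 2005).

### 2·2. *Segment selection by control probes*

The procedure requires a level $h\in(0,1)$ and a bound $D$ with $\max\{1,\mathrm{rank}(M)\}\leqslant D\leqslant N$. Put
$$
\zeta=\log(NT),\quad K=(DL)^{1/2},\quad\lambda=5\zeta^{1/2},\quad\kappa=C_0K^3B^2\zeta^4,
$$
where $C_0$ is a sufficiently large universal constant.

For an interval $J$, let $e_J\in\mathbb R^T$ be its indicator divided by $|J|^{1/2}$. The admissible controls for $J$ form the convex set
$$
\mathcal C_J=\{c\in\mathbb R^T:\ c_t=0\ (t\in J),\ \|c\|_2^2\leqslant h,\ \|c\|_1\leqslant K\}.
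$$
Append to the data one column of simulated standard normal variables $X_{i0}=Z_{i0}$. For $c\in\mathcal C_J$ define
$$
b=(1-h)^{1/2}e_J+c,\qquad b_0=(h-\|c\|_2^2)^{1/2},\qquad R_i=\sum_{t=0}^Tb_tX_{it}.\tag{3}
$$
Since $\sum_{t=0}^Tb_t^2=1$, the noise in $R_i$ is standard normal for every fixed $c$.

To decide whether the residuals contain more than noise, let $s(y)=(1+e^{-y})^{-1}$. For thresholds $a$ in the grid $\mathcal A=\{j/\lambda:j=0,\ldots,\lceil8\zeta\rceil\}$, put
$$
g_a(y)=s\{\lambda(y-a)\}-s\{-\lambda(y+a)\},\qquad f_a(y)=s\{\lambda(y-a)\}+s\{-\lambda(y+a)\}.
$$
The test statistic is $V_J(c)=\max_{a\in\mathcal A}\Delta_a/Q_a$, where
$$
\Delta_a=\sum_{i=1}^N\{R_ig_a(R_i)-g_a'(R_i)\},\qquad Q_a=\kappa+\Big\{\sum_{i=1}^Nf_a(R_i)\Big\}^{1/2}.
$$
As in higher criticism, small thresholds respond to common variants and large thresholds to rare ones. We also need
$$
\gamma_t=\sum_{i=1}^N\{X_{it}g_a(R_i)-b_tg_a'(R_i)\}\qquad(t=0,\ldots,T).\tag{4}
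$$
The algorithm is as follows.

*Step* 1. Set $\Gamma=N^{1/2}\|X\|_{\rm F}+\lambda N$, where $\|\cdot\|_{\rm F}$ is the Frobenius norm, and $n_0=\lceil2T^2\log\{2\Gamma(T/h)^{1/2}\}\rceil$.

*Step* 2. For each interval $J$ of length at most $L$, take the unit ball of $\{c:c_t=0\ (t\in J)\}$ as the initial ellipsoid. Repeat Steps 3–4 until $J$ is cleared or $n_0$ repetitions are complete.

*Step* 3. Let $c$ be the centre of the ellipsoid. If $c\notin\mathcal C_J$, let $\gamma$ be a subgradient at $c$ of a norm whose constraint is violated. If $c\in\mathcal C_J$ and $V_J(c)\leqslant\kappa$, clear $J$. Otherwise compute $\gamma=(\gamma_1,\ldots,\gamma_T)$ from (4), at a threshold $a$ attaining $V_J(c)$.

*Step* 4. Replace the ellipsoid by the smallest one containing its intersection with $\{c':\gamma^{\rm T}(c'-c)\leqslant0\}$.

*Step* 5. Call the uncleared intervals candidates, and report any maximal collection $\hat{\mathbb I}_h$ of disjoint candidates.

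*Remark* 1. Each repetition takes $O(T^2+NT+N\zeta)$ arithmetic operations and evaluations of elementary functions. The total cost is therefore polynomial in $N$, $T$, $\log\Gamma$ and $\log(1/h)$, whatever the rank. The constants and the ellipsoid method were chosen for the proofs, and we do not claim that this implementation is practical at genome scale.

## 3. Optimality of the segment selection

### 3·1. *Control of overselection*

**Theorem 1.** *Assume* (1)–(2). *There is an event $\mathcal E$, of probability at least $1-(NT)^{-1}$, on which the following holds. For every $h\in(0,1)$ and every integer $m\geqslant0$ with $(m+1)h\geqslant\mathrm{rank}(M)$, the catalog $\hat{\mathbb I}_h$ contains at most $m$ overselections.*

The count depends on the true rank, not on $D$. In particular, there are no overselections if $M=0$. Because one event serves for all levels, $h$ may be chosen after seeing the data. To allow $m\geqslant d$ overselections against artifacts of rank $d$, one takes $h=d/(m+1)$.

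### 3·2. *Detection limit and detection power*

Let $H^2(P,P')=\int\{(dP)^{1/2}-(dP')^{1/2}\}^2$. For a variant of length $\ell$ with magnitude $A\sim G$, and for $0\leqslant h\leqslant1$, define
$$
\Lambda(G,\ell,h)=N\inf_{w\in\mathbb R}H^2\big[\text{law of }\{(1-h)\ell\}^{1/2}A-w+Z,\ N(0,1)\big],\tag{5}
$$
where $Z\sim N(0,1)$ is independent of $A$. With $h=0$ and $w$ fixed at zero, this is the quantity that governs detection at a known location without artifacts (Cai & Wu, 2014).

Consider any procedure, possibly randomized, that outputs a catalog. Let $\alpha_1$ be its largest probability of selecting more than $m$ intervals when there is no variant. Let $\alpha_2$ be its largest probability of missing a single variant of length $\ell\leqslant L$ and distribution $G$, at an unknown location. Both suprema are over all $M$ of rank at most $d$. The procedure may know $G$, $\ell$ and $d$.

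**Theorem 2.** *Assume* (1)–(2) *and $d\geqslant1$. For every integer $n\geqslant\max(d,m+1)$ with $T\geqslant2nL$, every procedure satisfies*
$$
\alpha_1+\alpha_2\geqslant1-m/n-\Lambda(G,\ell,d/n)^{1/2}.
$$

If $m<d$, the choice $n=d$ gives $\alpha_1+\alpha_2\geqslant1-m/d$, however strong the variant. For fixed $m\geqslant d$, the choice $n=m+1$ shows that reliable discovery is impossible when $\Lambda\{G,\ell,d/(m+1)\}\to0$. The same quantity determines the power of our procedure.

**Theorem 3.** *Assume* (1)–(2). *There is a universal constant $C_1$ such that, on the event $\mathcal E$ of Theorem 1 and for every $h\in(0,1)$, the catalog $\hat{\mathbb I}_h$ discovers every variant with*
$$
\Lambda(G_k,|I_k|,h)\geqslant C_1(DL)^3B^4\zeta^{12}.\tag{6}
$$

The variants satisfying (6) are discovered simultaneously, and any number of weaker variants may be present. No probe needs to be known in advance to be free of variants.

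### 3·3. *Boundaries for rare and common variants*

Let $G=(1-\pi)\delta_0+\pi N(\mu,\tau^2)$. As in Jeng et al. (2013), put $\pi=N^{-\beta}$ and
$$
\ell^{1/2}|\mu|=\begin{cases}(2r\log N)^{1/2},&1/2<\beta<1,\ r>0\quad\text{(rare)},\\ N^{-r},&0<\beta<1/2,\ r\geqslant0\quad\text{(common)}.\end{cases}
$$
Under (1), the standardized sum of a carrier over the segment has variance $1+\ell\tau^2$, so we hold $\nu=\ell^{1/2}\tau$ fixed. The boundary of Cai et al. (2011) for rare variants is
$$
\rho(\beta,\nu)=\begin{cases}(1-\nu^2)_+(\beta-1/2),&\beta\leqslant1-\min\{(1+\nu^2)/4,\ (1+\nu^2)^{-1}\},\\ [1-\{(1+\nu^2)(1-\beta)\}^{1/2}]^2,&\text{otherwise}.\end{cases}
$$
Define
$$
\rho_h^+(\beta,\nu)=\frac{\rho\{\beta,(1-h)^{1/2}\nu\}}{1-h},\qquad\rho^-(\beta,\nu)=\begin{cases}1/4-\beta/2,&\nu=0,\\ \infty,&\nu>0.\end{cases}
$$

**Theorem 4.** *Assume* (1)–(2), *fix $(\beta,r,\nu)$ and let $N\to\infty$. Suppose that $1\leqslant d\leqslant m$, $d/(m+1)\to h\in[0,1)$ and $T\geqslant4(m+1)L$, and that $d$, $L$, $B$ and $\log T$ are $N^{o(1)}$.*

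(i) *Suppose that $r>\rho_h^+(\beta,\nu)$ in the rare case, or $r<\rho^-(\beta,\nu)$ in the common case. Then the procedure with $D=d$ and level $d/(m+1)$ discovers all variants with these parameters and makes at most $m$ overselections, with probability tending to one uniformly over $M$ of rank at most $d$.*

(ii) *If the reverse strict inequality holds, every procedure has $\liminf(\alpha_1+\alpha_2)>0$.*

For $\nu=0$ and fixed $m$ and $d$, the rare boundary is
$$
\frac{m+1}{m+1-d}\,\rho(\beta,0).
$$
With one latent factor, allowing one overselection doubles the classical boundary, and allowing ten raises it by ten per cent. If $m/d\to\infty$, however slowly, the classical boundary is recovered.

Common variants behave differently. For $\nu=0$ their exponent falls from the artifact-free value $1/2-\beta$ to $1/4-\beta/2$. For fixed $d$ this exponent is already attained with $m=d$, and no larger $m$ permitted by the theorem improves it. The reason is that the mean magnitudes of all variants together form a matrix of rank one, so only variation between samples is informative.

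A polynomial dependence on the rank in (6) cannot be avoided.

**Proposition 1.** *Let $d\to\infty$, $d\leqslant m=O(d)$ and $T\geqslant4mL$. Let $G=N(0,\nu^2/\ell)$ with $\nu\leqslant1$ and $N\nu^4=o(d^{1/2})$. Then every procedure has $\alpha_1+\alpha_2\geqslant1/2-o(1)$.*

Here $\Lambda(G,\ell,h)$ is of order $N\nu^4$ for fixed $h<1$, so it may be almost as large as $d^{1/2}$. We do not determine the best power of the rank, or the boundary when the rank grows as a power of $N$.

## Appendix

Throughout, $C$ and $c_0$ denote positive constants whose values may change. They are universal except in the last two proofs. We write $\phi$ and $\bar\Phi$ for the standard normal density and survival function, and use $\phi(y)/(1+y)\leqslant\bar\Phi(y)\leqslant2\phi(y)$ for $y\geqslant0$.

The function $g_a$ is odd and increasing. Since $s'\leqslant s$ and $|s''|\leqslant s$,
$$
|g_a|\leqslant f_a\leqslant1,\qquad|f_a'|\leqslant\lambda f_a,\qquad|g_a'|\leqslant\lambda f_a,\qquad|g_a''|\leqslant\lambda^2f_a.\tag{A1}
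$$
The grid has at most $10\zeta$ points. Its largest point $a_*$ lies in $[1{\cdot}6\zeta^{1/2},1{\cdot}8\zeta^{1/2}]$, so $2a_*+1\leqslant\lambda$ and $\phi(a_*)\leqslant1/N$.

### *A uniform deviation bound*

Put $\Theta=20KB\zeta^{1/2}$, and let $[y]$ denote $y$ clipped to $[-\Theta,\Theta]$. The vectors $\xi_i=(S_{i1},\ldots,S_{iT},Z_{i0},\ldots,Z_{iT})$ are independent. Let $\vartheta=(u,u',v,v')$, where $u$ and $u'$ range over the column space of $M$, and $v$ and $v'$ over the $\ell_1$ ball of radius $5K$ in $\mathbb R^{2T+1}$. Set
$$
y_i=u_i+\xi_i^{\rm T}v,\qquad y_i'=u_i'+\xi_i^{\rm T}v',\qquad F=\sum_if_a(y_i),\qquad\bar F=E(F).
$$
Let $\Upsilon_i$ be one of $f_a(y_i)$, $g_a'(y_i)/\lambda$ and $g_a(y_i)[y_i']/\Theta$, the same choice being made for all $i$. Expectations are always taken with $\vartheta$ fixed.

**Lemma A1.** *Let $\kappa_0=C\lambda\Theta\zeta^2$ with $C$ large. On an event $\mathcal E$ of probability at least $1-(NT)^{-1}$, we have $\max_i\|\xi_i\|_\infty\leqslant4B\zeta^{1/2}$ and, for all $a$, $\vartheta$ and choices of $\Upsilon$,*
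$$
\Big|\sum_i(\Upsilon_i-E\Upsilon_i)\Big|\leqslant\kappa_0(1+F+\bar F)^{1/2}.\tag{A2}
$$

*Proof.* The argument is a chaining in the supremum norm, in the spirit of Srebro et al. (2010). The standard tools named below can be found in Vershynin (2018).

Fix $a$ and the choice of $\Upsilon$. Replacing $y_i$ by $[y_i]$ changes $\Upsilon_i$ and $f_a(y_i)$ by at most $2e^{-\lambda(\Theta-a_*)}\leqslant1/N$. This affects only the constant in (A2), so we make the replacement.

Let tildes refer to an independent copy of the $\xi_i$. For fixed $\vartheta$, (A1) gives $\mathrm{var}(\sum_i\tilde\Upsilon_i)\leqslant\bar F$. By the Chebyshev and Markov inequalities, with probability at least $1/2$,
$$
\Big|\sum_i(\tilde\Upsilon_i-E\Upsilon_i)\Big|\leqslant2\bar F^{1/2},\qquad\tilde F\leqslant4\bar F.
$$
Exchanging $\xi_i$ and $\tilde\xi_i$ leaves $F+\tilde F$ unchanged. Hence the probability that (A2) fails for some $\vartheta$ is at most
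$$
2\,\mathrm{pr}\Big\{\sup_\vartheta|\epsilon^{\rm T}z(\vartheta)|>\kappa_0/2-1\Big\},\qquad z_i(\vartheta)=\frac{\Upsilon_i-\tilde\Upsilon_i}{(1+F+\tilde F)^{1/2}},
$$
where $\epsilon$ is a vector of independent random signs.

By (2), all entries of both samples are bounded by $4B\zeta^{1/2}$, except with probability $12(NT)^{-7}$. Condition on two such samples. Then $|\xi_i^{\rm T}v|\leqslant\Theta$ for all admissible $v$, and $\|z(\vartheta)\|_2^2\leqslant2$.

Let $\delta(\vartheta_1,\vartheta_2)$ be the largest change, between the two parameters, in any of $[y_i]$, $[y_i']$, $[\tilde y_i]$ and $[\tilde y_i']$. We claim that
$$
\|z(\vartheta_1)-z(\vartheta_2)\|_2\leqslant C\lambda\,\delta(\vartheta_1,\vartheta_2).\tag{A3}
$$
This is immediate if $\lambda\delta>1$. Otherwise, (A1) shows that $f_a$ changes by a factor at most $e^{\lambda\delta}$ between the two arguments. Thus $\Upsilon_i$ changes by at most $C\lambda\delta f_a([y_i])$, similarly for $\tilde\Upsilon_i$, and the denominator changes by a factor $1+O(\lambda\delta)$. Since $f_a^2\leqslant f_a$, (A3) follows.

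We next bound the covering numbers for $\delta$ at a scale $\varepsilon\leqslant1$. A vector $v$ is the mean of a random vector whose values are zero or $\pm5K$ times a coordinate vector. By Hoeffding's inequality, some average $\hat v$ of $\lceil C\Theta^2\zeta/\varepsilon^2\rceil$ such vectors has $|\xi^{\rm T}(v-\hat v)|\leqslant\varepsilon$ for all $2N$ rows $\xi$. The logarithm of the number of possible averages is at most $C\Theta^2\zeta^2/\varepsilon^2$. This is Maurey's argument.

The clipped arguments depend on $u_i$ only through its value clipped to $[-2\Theta,2\Theta]$. Compare each $u_i$ with every multiple of $\varepsilon$ in that range. These are at most $5N\Theta/\varepsilon$ affine inequalities on a space of dimension at most $D$, so by Sauer's lemma they have at most $(6N\Theta/\varepsilon)^D$ joint outcomes. Vectors with the same outcome have clipped coordinates within $\varepsilon$ of each other. Since $D\leqslant K^2\leqslant NT$, we have $D\log(6N\Theta/\varepsilon)\leqslant C\Theta^2/\varepsilon$. The size of $M$ plays no role in this bound.

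The same bounds apply to $u'$ and $v'$. By (A3), the set $\{z(\vartheta)\}$ has Euclidean entropy at most $C\lambda^2\Theta^2\zeta^2/\varepsilon^2$ at scales $\varepsilon\leqslant2$. Dudley's inequality, applied to an $N^{-1/2}$-net, gives
$$
E_\epsilon\sup_\vartheta|\epsilon^{\rm T}z(\vartheta)|\leqslant C+C\lambda\Theta\zeta\int_{N^{-1/2}}^2\frac{d\varepsilon}{\varepsilon}\leqslant C\lambda\Theta\zeta^2.
$$
The supremum is a convex, $2^{1/2}$-Lipschitz function of $\epsilon$. By Talagrand's inequality, it exceeds its mean by $C\zeta^{1/2}$ with probability at most $(NT)^{-7}$. A union bound over the at most $30\zeta$ pairs $(a,\Upsilon)$ completes the proof. ∎

We record three consequences on $\mathcal E$. Choose $C_0$ so that $\kappa\geqslant17K\Theta\kappa_0$. In (3) we have $\|b\|_1\leqslant2K$ and $b_0\leqslant1\leqslant K$, so $R_i$ is an admissible $y_i$, with $u=Mb$. This holds for every $h$, $J$ and $c$, including those chosen from the data.

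First, (A2) with $\Upsilon_i=f_a(R_i)$ and the inequality $\kappa_0x^{1/2}\leqslant x/3+3\kappa_0^2/4$ give
$$
F\leqslant2\bar F+2\kappa_0^2,\qquad\bar F\leqslant2F+2\kappa_0^2.\tag{A4}
$$
The right-hand side of (A2) is therefore at most $2\kappa_0Q_a$.

Second, put $\varepsilon_t=\sum_i\{Z_{it}g_a(R_i)-b_tg_a'(R_i)\}$. For fixed $c$, Stein's identity gives $E(\varepsilon_t)=0$. On $\mathcal E$ we have $Z_{it}=[Z_{it}]$, and clipping $Z_{it}$ changes the expectation of the sum by at most one. Applying (A2) to its two terms gives
$$
|\varepsilon_t|\leqslant2(\Theta+\lambda)\kappa_0Q_a+1\leqslant5\Theta\kappa_0Q_a\qquad(t=0,\ldots,T).\tag{A5}
$$

Third, the definitions give
$$
\Delta_a=\sum_{t=0}^Tb_t\gamma_t,\qquad\gamma_0=\varepsilon_0,\qquad\gamma_t=\sum_i(M_{it}+S_{it})g_a(R_i)+\varepsilon_t\quad(t\geqslant1).\tag{A6}
$$

### *Proof of Theorem 1*

Work on $\mathcal E$. Call $c^*\in\mathcal C_J$ *exact* if $b^*=(1-h)^{1/2}e_J+c^*$ satisfies $(M+S)b^*=0$. We first show that an interval with an exact control is cleared.

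Suppose that $c\in\mathcal C_J$ and $\Delta_a>\kappa Q_a$. By (A5) and (A6),
$$
\gamma^{\rm T}(c-c^*)=\Delta_a-b_0\varepsilon_0-\sum_{t=1}^Tb_t^*\varepsilon_t>(\kappa-15K\Theta\kappa_0)Q_a\geqslant1.\tag{A7}
$$
Also $\|\gamma\|_2\leqslant\Gamma$. The set $\mathcal K=c^*+(\mathcal C_J-c^*)/(2\Gamma)$ lies in $\mathcal C_J$ and within distance $1/\Gamma$ of $c^*$. Hence $\gamma^{\rm T}(c'-c)<0$ for all $c'\in\mathcal K$. The same inequality holds for the subgradient used when $c\notin\mathcal C_J$. Thus every cut in Step 4 is proper, and every ellipsoid contains $\mathcal K$.

The set $\mathcal K$ contains a ball of radius $(h/T)^{1/2}/(2\Gamma)$. In dimension $p$, the smallest ellipsoid containing half of a given ellipsoid has at most $e^{-1/(2p+2)}$ times its volume (Grötschel et al., 1988, Ch. 3). Here $p=T-|J|<T$, so completing $n_0$ cuts would imply
$$
e^{-n_0/(2T)}>\{(h/T)^{1/2}/(2\Gamma)\}^T.
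$$
This contradicts the definition of $n_0$. Therefore $J$ is cleared.

Now let $d=\mathrm{rank}(M)$. It suffices to consider the smallest $m\geqslant0$ with $(m+1)h\geqslant d$, for which $mh\leqslant D$. Suppose that $J_0,\ldots,J_m$ are overselections. The space
$$
\Big\{x\in\mathbb R^{m+1}:\sum_lx_lMe_{J_l}=0\Big\}
$$
has dimension at least $m+1-d$. This dimension is the trace of the orthogonal projection $P$ onto the space, so $P_{jj}\geqslant1-h$ for some $j$. Let $x$ be the $j$th column of $P$ multiplied by $(1-h)^{1/2}/P_{jj}$. Then $x_j=(1-h)^{1/2}$ and $\|x\|_2^2=(1-h)/P_{jj}\leqslant1$.

The intervals are disjoint, so $c^*=\sum_{l\ne j}x_le_{J_l}$ vanishes on $J_j$ and satisfies
$$
\|c^*\|_2^2\leqslant h,\qquad\|c^*\|_1\leqslant(mLh)^{1/2}\leqslant K.
$$
We have $Mb^*=0$ by construction, and $Sb^*=0$ because the intervals meet no variant. Hence $J_j$ has an exact control and was cleared, a contradiction. ∎

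### *Proof of Theorem 2*

Take intervals $J_1,\ldots,J_n$ of length $\ell$, separated by gaps of at least $L$ probes. No selected interval can meet two of them. Let $O$ be the $T\times n$ matrix with columns $e_{J_j}$.

By the theorem of Horn (1954), there is an $n\times n$ orthogonal projection of rank $d$ with constant diagonal $d/n$. Write it as $VV^{\rm T}$, where $V^{\rm T}V=I_d$. Let $\Xi$ be an independent $N\times d$ standard normal matrix, and let $e_j$ denote a coordinate vector. For $w\in\mathbb R$ and $\sigma_1,\sigma_2>0$ put
$$
U=\sigma_1\Xi+\sigma_21_Ne_1^{\rm T},\qquad M_0=UV^{\rm T}O^{\rm T},\qquad M_j=M_0-(w/\sigma_2)Ue_1e_{J_j}^{\rm T}.
$$
The columns of $M_0,\ldots,M_n$ lie in the column space of $U$, so each matrix has rank at most $d$. Let $P_0$ be the law of the data with artifact $M_0$ and no variant. Let $P_j$ be the law with artifact $M_j$ and a variant on $J_j$. We bound their total variation distance.

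We have $(w/\sigma_2)Ue_1=w1_N+(w\sigma_1/\sigma_2)\Xi e_1$. Conditionally on $\Xi$ and the magnitudes, the last term is a shift of Gaussian noise. Deleting it changes $P_j$ by at most $|w|\sigma_1N^{1/2}/\sigma_2$ in total variation.

After this deletion, subtract the deterministic matrix $E(M_0)$ under both laws. The component $X(I-OO^{\rm T})$ is independent of $XO$ and has the same distribution under both. The rows of $XO$ are independent copies of
$$
\sigma_1Vz'+z\quad\text{under }P_0,\qquad\sigma_1Vz'+z+(\ell^{1/2}A-w)e_j\quad\text{under }P_j,
$$
where $z$ and $z'$ are standard normal vectors.

Split each row into its projections on the range of $V$ and on the orthogonal complement. The Gaussian parts of the two projections are independent. The first has variance $1+\sigma_1^2$ in each direction, so deleting its shift in all rows costs at most $NE|\ell^{1/2}A-w|/\sigma_1$. In the second, the shift is along the projection of $e_j$, whose squared length is $1-d/n$.

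What remains is the comparison of $N$ copies of $(1-d/n)^{1/2}(\ell^{1/2}A-w)+Z$ with $N$ copies of $Z$. Total variation is at most $H$, and $H^2$ is subadditive over products. Given $\varepsilon>0$, choose first $w$, then $\sigma_1$, then $\sigma_2$. The distance between $P_0$ and each $P_j$ is then at most $\Lambda(G,\ell,d/n)^{1/2}+\varepsilon$.

Let $Y$ count the intervals $J_j$ met by the catalog. Then
$$
n\{1-\alpha_2-\Lambda(G,\ell,d/n)^{1/2}-\varepsilon\}\leqslant E_{P_0}(Y)\leqslant m+n\alpha_1.\tag{A8}
$$
Letting $\varepsilon\to0$ proves the theorem. ∎

### *Proof of Theorem 3*

We must show that no control can conceal a variant satisfying (6). Put
$$
\bar g_a(x)=Eg_a(x+Z),\quad\bar f_a(x)=Ef_a(x+Z),\quad p_a=\bar f_a(0),\quad\psi_a(x)=\min(|x|,1)|\bar g_a(x)|.
$$
For $|x|\leqslant1/\lambda$, (A1) gives $\bar f_a(x)\leqslant ep_a$. For $x\geqslant0$, we have $\bar f_a(x)-\bar g_a(x)=2Es\{-\lambda(x+Z+a)\}\leqslant p_a$. By symmetry, for all $x$,
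$$
\bar f_a(x)\leqslant3p_a+\lambda\psi_a(x).\tag{A9}
$$

**Lemma A2.** *Let $N^{-1/2}\leqslant\eta\leqslant1$ and $\Psi(x)=\sum_{a\in\mathcal A}\psi_a(x)/(\eta^2+\eta p_a^{1/2})$. Any random variable $\theta$, independent of $Z$, with $E\Psi(\theta)\leqslant1$ satisfies*
$$
\inf_wH^2\{\text{law of }\theta-w+Z,\ N(0,1)\}\leqslant C\lambda^3\eta^2.
$$

*Proof.* Let $\chi(u)=u^2$ for $|u|\leqslant1$ and $\chi(u)=2|u|-1$ otherwise. This function is convex, with $\chi(u)\leqslant\min(u^2,2|u|)$ and $\chi(u-v)\leqslant2\chi(u)+2\chi(v)$. Put
$$
l_x(y)=e^{xy-x^2/2},\qquad l_x^\circ(y)=l_x(y)-1-xy1_{\{|x|\leqslant1\}}.
$$
We first prove that, for $x\neq0$,
$$
\int\chi\{l_x^\circ(y)/\Psi(x)\}\phi(y)\,dy\leqslant C\lambda^3\eta^2.\tag{A10}
$$
By symmetry take $x>0$. We use the representation
$$
\bar g_a(x)=\int_0^\infty g_a(y)\{\phi(y-x)-\phi(y+x)\}\,dy.\tag{A11}
$$

Suppose that $x\leqslant1$. Restricting (A11) to $y\geqslant1$ gives $\bar g_0(x)\geqslant c_0x$. Since $p_0=1$,
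$$
\Psi(x)\geqslant c_0x^2/\eta\qquad(|x|\leqslant1).\tag{A12}
$$
As $\int(l_x^\circ)^2\phi=e^{x^2}-1-x^2\leqslant x^4$, (A10) follows.

Suppose that $x>1$, and write $\omega=1/\Psi(x)$. For $y\geqslant\max(a,1)$, we have $g_a(y)=\sinh(\lambda y)/\{\cosh(\lambda y)+\cosh(\lambda a)\}\geqslant c_0$ and $\phi(y+x)\leqslant e^{-2}\phi(y-x)$. Together with $\bar\Phi(1-x)\geqslant1/2$, (A11) gives $\psi_a(x)\geqslant c_0\bar\Phi(a-x)$. Moreover,
$$
p_a\leqslant2\bar\Phi(a)+2\int_{-\infty}^ae^{\lambda(y-a)}\phi(y)\,dy\leqslant2\bar\Phi(a)+\frac{2\phi(a)}{\lambda-a}\leqslant6\phi(a).
$$
By the definition of $\Psi$, we have $\omega\psi_a(x)\leqslant\eta^2+\eta p_a^{1/2}$ for every $a$. The density $\phi$ changes by a factor at most $e$ between neighbouring grid points. Therefore
$$
\omega\bar\Phi(y-x)\leqslant C\{\eta^2+\eta\phi(y)^{1/2}\}\qquad(0\leqslant y\leqslant a_*).\tag{A13}
$$
Taking $y=0$ gives $\omega\leqslant C\eta$. Since $|l_x-1|\leqslant\max(l_x,1)$, the integral in (A10) is at most
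$$
\omega^2+\int\min\{\omega^2\phi(y-x)^2/\phi(y),\ 2\omega\phi(y-x)\}\,dy.
$$
The range $y<0$ contributes at most $\omega^2$, because $l_x\leqslant1$ there. The range $y>a_*$ contributes at most $2\omega\bar\Phi(a_*-x)\leqslant C\eta^2$, because $\phi(a_*)\leqslant\eta^2$.

On $[0,a_*]$ we have $\phi(y-x)\leqslant\lambda\bar\Phi(y-x)$. Apply (A13) to the first term of the minimum where $\phi(y)\geqslant\eta^2$, and to the second elsewhere. The integrand is then at most $C\lambda^2\eta^2$. Since $a_*\leqslant\lambda$, (A10) is proved.

Now let $w=E(\theta1_{\{|\theta|\leqslant1\}})$. Then $|w|\leqslant1$, and $w^2\leqslant C\eta$ by (A12). The density of $\theta+Z$ relative to $N(0,1)$ is $l=E(l_\theta)$, and $l-l_w=E(l_\theta^\circ)-l_w^\circ$.

The law of $\theta$, weighted by $\Psi$, has mass at most one. Since $\chi(0)=0$ and $l_0^\circ=0$, Jensen's inequality and (A10) give $\int\chi\{E(l_\theta^\circ)\}\phi\leqslant C\lambda^3\eta^2$. Hence
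$$
\int\chi(l-l_w)\phi\leqslant C\lambda^3\eta^2+2w^4\leqslant C\lambda^3\eta^2.
$$
Finally,
$$
(l^{1/2}-l_w^{1/2})^2\leqslant4\chi(l-l_w)+1_{\{l_w<1/4\}},
$$
and $\mathrm{pr}\{l_w(Z)<1/4\}\leqslant\mathrm{pr}(|wZ|>1/2)\leqslant48w^4$. Integration against $\phi$ proves the lemma. ∎

Let $J=I_k$ satisfy (6), and put $\eta=110\zeta\kappa N^{-1/2}$. If $C_1$ is large enough, (6) and $H^2\leqslant2$ imply that $\eta\leqslant1$, and that $\Lambda(G_k,|I_k|,h)/N$ exceeds the bound in Lemma A2. The infimum in that lemma is unchanged by translating $\theta$. Thus $\theta_i=\{(1-h)|I_k|\}^{1/2}A_{ik}$ satisfies
$$
E\Psi(\theta_i+w)>1\qquad\text{for every }w\in\mathbb R.\tag{A14}
$$

Fix $c\in\mathcal C_J$, and let $x=(M+S)b$. Since $c$ vanishes on $I_k$, the variable $x_i-\theta_i$ is independent of $\theta_i$. By (A14), $\sum_iE\Psi(x_i)>N$. Hence, for some $a\in\mathcal A$,
$$
\Omega=\sum_iE\psi_a(x_i)\geqslant\frac{N(\eta^2+\eta p_a^{1/2})}{10\zeta}=1210\zeta\kappa^2+11\kappa(Np_a)^{1/2}.\tag{A15}
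$$

On $\mathcal E$ we have $|R_i-x_i|\leqslant\Theta$, so $R_i$ and $x_i$ have the same sign whenever $|x_i|>\Theta$. Therefore $x_ig_a(R_i)\geqslant[x_i]g_a(R_i)$. Also
$$
E\{[x_i]g_a(R_i)\}=E\{[x_i]\bar g_a(x_i)\}\geqslant E\psi_a(x_i).
$$
Using (A5), (A6) and (A2) with $y_i'=x_i$, we obtain
$$
\Delta_a=\sum_ix_ig_a(R_i)+\sum_{t=0}^Tb_t\varepsilon_t\geqslant\Omega-17K\Theta\kappa_0Q_a\geqslant\Omega-\kappa Q_a.
$$
By (A4) and (A9), $Q_a\leqslant3\kappa+(6Np_a)^{1/2}+(2\lambda\Omega)^{1/2}$. With (A15), this gives
$$
2\kappa Q_a\leqslant(6+4\lambda)\kappa^2+5\kappa(Np_a)^{1/2}+\Omega/2<\Omega.
$$
Thus $V_J(c)>\kappa$. The event $\mathcal E$ does not depend on $c$, so this holds throughout $\mathcal C_J$, and $I_k$ is never cleared. By maximality, $\hat{\mathbb I}_h$ contains an interval that meets it. ∎

### *Proof of Theorem 4*

Write $\Lambda(h')=\Lambda(G,\ell,h')$. This is nonincreasing in $h'$. Indeed, for $0\leqslant t\leqslant1$, the random map $y\mapsto ty+(1-t^2)^{1/2}Z'$, with $Z'$ standard normal, preserves $N(0,1)$ and cannot increase $H$.

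Fix $h'\in[0,1)$. We claim that $\Lambda(h')\geqslant N^\delta$ eventually, for some $\delta>0$, if the inequality in (i) holds with $h'$ in place of $h$. We also claim that $\Lambda(h')\to0$ if the reverse strict inequality holds. Put $\theta=\{(1-h')\ell\}^{1/2}A$, and assume by symmetry that $\mu>0$.

In the rare case, $\theta+Z$ has law
$$
P_\beta=(1-N^{-\beta})N(0,1)+N^{-\beta}N\{(2r'\log N)^{1/2},1+\nu'^2\},
$$
where $r'=(1-h')r$ and $\nu'=(1-h')^{1/2}\nu$. Cai et al. (2011) proved the following for testing $N(0,1)$ against $P_\beta$ from $N$ observations, when $0<r'<1$. The smallest sum of error probabilities tends to one if $r'<\rho(\beta,\nu')$, and to zero if $r'>\rho(\beta,\nu')$. The second conclusion also holds for $r'\geqslant1$, by comparing the sample maximum with $(2\log N)^{1/2}$. Equivalently, $NH^2\{P_\beta,N(0,1)\}$ tends to zero or infinity, respectively. In the first case $\Lambda(h')\to0$.

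In the second case, choose $\beta'\in(\beta,1)$ with $r'>\rho(\beta',\nu')$. Convexity of $H^2$ gives
$$
NH^2\{P_\beta,N(0,1)\}\geqslant N^{\beta'-\beta}\,NH^2\{P_{\beta'},N(0,1)\}\geqslant N^{\beta'-\beta}
$$
for large $N$. To handle the infimum over $w$, observe that Hellinger and total variation distances between unit-variance normal laws are comparable, and that $P_\beta$ is within $\pi$ of $N(0,1)$ in total variation. The triangle inequality therefore gives
$$
H\{P_\beta,N(0,1)\}\leqslant C[H\{P_\beta,N(w,1)\}+\pi].
$$
Since $N\pi^2\to0$, the claim follows in the rare case.

In the common case, $\theta$ has bounded fourth moment and variance
$$
v=(1-h')\{\pi\nu^2+\pi(1-\pi)N^{-2r}\}\to0.
$$
Let $P$ be the law of $\theta-w+Z$, and put $u=(E\theta-w)^2$. By the Cauchy–Schwarz inequality,
$$
v+u=\int y^2\,dP-1\leqslant H\{P,N(0,1)\}\Big(2\int y^4\,dP+6\Big)^{1/2}\leqslant C(1+u)H\{P,N(0,1)\}.
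$$
Hence $\Lambda(h')\geqslant c_0Nv^2$. For $\nu>0$ this is of order $N^{1-2\beta}$.

For $\nu=0$, let $\theta_1$ and $\theta_2$ be independent copies of $\theta-E\theta$, which is bounded by one. Bounding $H^2$ by the chi-squared divergence gives
$$
\Lambda(h')\leqslant N\{E\exp(\theta_1\theta_2)-1\}\leqslant Nv^2.
$$
So $\Lambda(h')$ is of order $N^{1-2\beta-4r}$, which proves the claim in the common case.

The boundaries are continuous in $h$. For (i), take $h'>h$ close enough to preserve the strict inequality. Eventually $\Lambda\{d/(m+1)\}\geqslant\Lambda(h')\geqslant N^\delta$, whereas the right-hand side of (6) is $N^{o(1)}$. Theorems 1 and 3 then apply.

For (ii), take $n=\lfloor(1+\varepsilon)(m+1)\rfloor$ with $\varepsilon\in(0,1)$ small. Then $1-m/n\geqslant\varepsilon/(1+\varepsilon)$, and eventually $\Lambda(d/n)\leqslant\Lambda\{h/(1+2\varepsilon)\}\to0$. Theorem 2 completes the proof. ∎

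### *Proof of Proposition 1*

Take $n=2m$, with $J_j$, $O$ and $\Xi$ as in the proof of Theorem 2. Now let $V$ have independent rows $v_j$, uniform on $\{\pm d^{-1/2}\}^d$. Under $P_0$, the artifact is $\nu\Xi V^{\rm T}O^{\rm T}$ and there is no variant. Under $P_j$, replace $v_j$ by zero and place a variant on $J_j$.

Condition on the matrix $V_{-j}$ of the other rows. By the standard norm bound for a matrix of random signs, $\|V_{-j}\|^2\leqslant Cn/d\leqslant C$ with probability tending to one.

Under both laws, coordinate $j$ of a row of $XO$ has variance $1+\nu^2$, and the other coordinates have covariance $\Sigma=I+\nu^2V_{-j}V_{-j}^{\rm T}$. Their cross-covariance is zero under $P_j$. Under $P_0$ it is $\nu^2V_{-j}v_j$, given $v_j$.

Relative to $N(0,I)$, the likelihood ratios of $N(0,I+W_1)$ and $N(0,I+W_2)$ have inner product $\det(I-W_1W_2)^{-1/2}$ when $\|W_1\|,\|W_2\|<1$. After whitening, the conditional second moment of $dP_0/dP_j$ is therefore
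$$
E(1-v^{\rm T}Wv')^{-N},\qquad W=\frac{\nu^4}{1+\nu^2}V_{-j}^{\rm T}\Sigma^{-1}V_{-j},
$$
where $v$ and $v'$ are independent copies of $v_j$. Here $\|W\|\leqslant\min(1/2,C\nu^4)$, so the second moment is at most $E\exp(2N|v^{\rm T}Wv'|)$.

Given $v$, the variable $Nv^{\rm T}Wv'$ is sub-Gaussian with scale at most $CN\nu^4d^{-1/2}\to0$. The second moment thus tends to one, and the total variation distance between $P_0$ and $P_j$ tends to zero, uniformly in $j$. The counting argument in (A8) gives $\alpha_1+\alpha_2\geqslant1/2-o(1)$. ∎

## References

Armstrong, T. B., Weidner, M. & Zeleneev, A. (2022). Robust estimation and inference in panels with interactive fixed effects. arXiv:2210.06639.

Benaych-Georges, F. & Nadakuditi, R. R. (2012). The singular values and vectors of low rank perturbations of large rectangular random matrices. *J. Mult. Anal.* **111**, 120–35.

Cai, T. T., Jeng, X. J. & Jin, J. (2011). Optimal detection of heterogeneous and heteroscedastic mixtures. *J. R. Statist. Soc.* B **73**, 629–62.

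Cai, T. T. & Wu, Y. (2014). Optimal detection of sparse mixtures against a given null distribution. *IEEE Trans. Info. Theory* **60**, 2217–32.

Candès, E. J., Li, X., Ma, Y. & Wright, J. (2011). Robust principal component analysis? *J. Assoc. Comp. Mach.* **58**, article 11.

Chan, H. P. & Walther, G. (2015). Optimal detection of multi-sample aligned sparse signals. *Ann. Statist.* **43**, 1865–95.

Donoho, D. & Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.* **32**, 962–94.

Fromer, M. et al. (2012). Discovery and statistical genotyping of copy-number variation from whole-exome sequencing depth. *Am. J. Hum. Genet.* **91**, 597–607.

Gagnon-Bartsch, J. A. & Speed, T. P. (2012). Using control genes to correct for unwanted variation in microarray data. *Biostatistics* **13**, 539–52.

Grötschel, M., Lovász, L. & Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Berlin: Springer.

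Hall, P. & Jin, J. (2010). Innovated higher criticism for detecting sparse signals in correlated noise. *Ann. Statist.* **38**, 1686–732.

Horn, A. (1954). Doubly stochastic matrices and the diagonal of a rotation matrix. *Am. J. Math.* **76**, 620–30.

Ingster, Y. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Meth. Statist.* **6**, 47–69.

Jeng, X. J., Cai, T. T. & Li, H. (2013). Simultaneous discovery of rare and common segment variants. *Biometrika* **100**, 157–72.

Jiang, Y. et al. (2018). CODEX2: full-spectrum copy number variation detection by high-throughput DNA sequencing. *Genome Biol.* **19**, 202.

Kotekal, S. & Gao, C. (2021). Minimax rates for sparse signal detection under correlation. arXiv:2110.12966.

Lehmann, E. L. & Romano, J. P. (2005). Generalizations of the familywise error rate. *Ann. Statist.* **33**, 1138–54.

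Loh, P.-L. & Wainwright, M. J. (2012). High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. *Ann. Statist.* **40**, 1637–64.

Pilliat, E., Carpentier, A. & Verzelen, N. (2023). Optimal multiple change-point detection for high-dimensional data. *Electron. J. Statist.* **17**, 1240–315.

Siegmund, D. O., Yakir, B. & Zhang, N. R. (2011). Detecting simultaneous variant intervals in aligned sequences. *Ann. Appl. Statist.* **5**, 645–68.

Soltanolkotabi, M. & Candès, E. J. (2012). A geometric analysis of subspace clustering with outliers. *Ann. Statist.* **40**, 2195–238.

Srebro, N., Sridharan, K. & Tewari, A. (2010). Smoothness, low noise and fast rates. *Adv. Neural Info. Proces. Syst.* **23**.

Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* **9**, 1135–51.

Straver, R. et al. (2014). WISECONDOR: detection of fetal aberrations from shallow sequencing maternal plasma based on a within-sample comparison scheme. *Nucleic Acids Res.* **42**, e31.

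Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge: Cambridge University Press.

Wang, J., Zhao, Q., Hastie, T. & Owen, A. B. (2017). Confounder adjustment in multiple hypothesis testing. *Ann. Statist.* **45**, 1863–94.

Xu, H., Caramanis, C. & Sanghavi, S. (2012). Robust PCA via outlier pursuit. *IEEE Trans. Info. Theory* **58**, 3047–64.

Zhang, N. R., Siegmund, D. O., Ji, H. & Li, J. (2010). Detecting simultaneous change-points in multiple sequences. *Biometrika* **97**, 631–45.
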